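# Landauer's principle in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maroney showed that any logical transformation of classical information can be performed at the Landauer limit, by a process whose size is exponential in the number of bits. We ask when polynomial size suffices, for machines made of reversible gates, degenerate memory bits and independent two-level bath systems. We prove that every polynomial-time operation on polynomial-time samplable data can be brought within any inverse polynomial of the limit if, and only if, there are no one-way functions (secure for infinitely many input lengths). This holds for classical machines and attackers, and also for quantum machines and attackers. For non-uniform classical machines we characterise the least heat in terms of pseudoentropy, with no cryptographic assumption. If sufficiently lossy functions exist, a one-to-one operation can cost almost as much as erasure. For locally generated data on a lattice of dimension $d\ge2$, a machine of size $t$, above a fixed polynomial in the number of sites, can erase to within $O((\ln t)^{-1/(d-1)})$ per site of the limit. If exponentially secure local pseudorandom generators exist, this rate is optimal in the worst case until $t$ is exponential in the cross-section of the lattice.

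## I. Introduction

Landauer's principle [1] bounds from below the heat generated by information processing. In the form given by Maroney [2], it covers operations that are logically reversible or irreversible, deterministic or indeterministic. When the logical states are physically alike, taking inputs $\alpha$ to outputs $\beta$ generates a mean heat of at least $kT[H(\alpha)-H(\beta)]$, where $H$ is the Shannon entropy in nats. Maroney also showed that this limit can always be approached. He concluded that no logical operation has to be thermodynamically irreversible.

His process gives each logical state its own compartment in a box, with a width set by the probability of that state. For $n$ bits there are $2^n$ compartments. This leaves open whether the limit can be reached by a machine whose size is polynomial in that of the computation. We show that this question is equivalent to the basic existence question of cryptography. A one-way function is a function that is easy to compute and hard to invert.

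**Landauer's principle in polynomial time**

> Consider machines, designed by a polynomial-time algorithm, that consist of reversible gates, degenerate memory bits and independent two-level bath systems.
>
> If one-way functions do not exist, such machines can perform any polynomial-time operation, on any polynomial-time samplable data, with a heat within any inverse polynomial of the Landauer limit.
>
> If one-way functions exist, then for every $\epsilon>0$ there are samplable states of $n$ bits, with entropy at most $n^\epsilon$, whose erasure by any such family of machines generates more than $(n-1)kT\ln2$ for infinitely many $n$.

The second alternative is the one generally believed. It occurs even though the designer knows the input distribution and the operation, and the machine has access to the whole logical state. It is therefore distinct from all three sources of irreversibility identified in [2].

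We begin by defining the machines and stating the results we need from cryptography. We then construct a process for a generic transformation, and derive bounds that every process obeys. These give the principle above, and a characterisation of the least heat that holds under either alternative. We go on to find how quickly the limit can be approached for data on a lattice, and to consider what remains of thermodynamic reversibility. Earlier work, including the analogous results for data compression, is discussed in the Conclusions.

## II. Logical transformations and machines

We measure energy in units of $kT$. Everything depends on a size parameter $n$. A quantity is *negligible*, written $\mathrm{negl}$, if its magnitude is below $n^{-c}$ for every $c$ and all large $n$. We write $A\gtrsim B$ for $A\ge B-\mathrm{negl}$. Distances between distributions are total variation distances.

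### A. Feasible transformations

Following [2], a logical operation is a set of transition probabilities $P(\beta|\alpha)$. A logical transformation is an operation together with an input distribution. Logical states are strings of polynomially many bits.

A distribution is *samplable* if a classical polynomial-time algorithm produces it from fair coins. An operation is *feasible* if $\beta=F(\alpha,r)$, where $F$ is computable in classical polynomial time and $r$ is a string of fair coins. A transformation is feasible if its operation is feasible and its input is samplable.

### B. Statistical mechanical assumptions

A machine of size $s$ has the following parts.

1. **Memory.** This consists of bits whose two states have equal energy. It starts in the state $\alpha0\ldots0$ and should finish in $\beta0\ldots0$.
2. **Heat bath.** This consists of non-interacting bits. State $1$ of the $j$th bit has energy $e_j$ relative to state $0$, where $|e_j|\le s$ and $e_j$ has at most $s$ binary digits. The bath starts in its canonical distribution $g$, independently of the memory. Memory and bath together have at most $s$ bits.
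3. **Evolution.** At most $s$ gates act on the memory and the bath. In a *classical* machine, each gate permutes the states of three bits. A *quantum* machine may also use Hadamard gates, $\pi/8$ gates and their inverses. The final memory is read in the logical basis.

Each gate is generated by a Hamiltonian acting on at most three bits, so no infinite bath or quasistatic limit is assumed. The heat $Q$ is the mean increase in the energy of the bath. It equals the mean work, since the memory is degenerate. The *excess heat* is

$$\Sigma=Q-H(\alpha)+H(\beta).\tag{1}$$

The *error* on input $\alpha$ is the distance between the actual and required distributions of the final memory. Its average over $\alpha$ is the *mean error*.

A *feasible implementation* is a family of machines with polynomial size $s\ge n$ and negligible mean error, whose descriptions can be computed in polynomial time. If the last requirement is dropped, we call it *non-uniform*. Our lower bounds require only a small mean error. Our constructions have a small error on every input.

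### C. Results from cryptography

A family of functions $f_n$, computable in time polynomial in $n$, is *one-way* if the following holds. For every polynomial-time attacker and every $c$, there are infinitely many $n$ for which the attacker finds a preimage of $f_n(u)$, with $u$ uniform, with probability below $n^{-c}$. This is the "infinitely often" convention. Functions that are secure for all large $n$ are a special case.

**Fact A** (Yao [3]; Impagliazzo and Luby [4]). Suppose one-way functions do not exist. For every polynomial-time $f$ and every $c$, there is a polynomial-time algorithm $I$ such that $(f(u),I(f(u)))$ is within distance $n^{-c}$ of $(f(u),u)$ for all large $n$.

**Fact B** (Håstad, Impagliazzo, Levin and Luby [5]). Suppose one-way functions exist, and let $0<\epsilon<1$. There is a polynomial-time map $G$ from $\lfloor n^\epsilon\rfloor$ bits to $n$ bits such that no polynomial-time attacker distinguishes $G(u)$ from a uniform string with inverse polynomial advantage for all large $n$.

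The reductions behind these facts call the attacker only as a subroutine on classical inputs. They therefore apply to classical and quantum attackers alike.

The last fact concerns non-uniform classical circuits. A variable $a$ has *pseudoentropy at least $h$* given $z$ if, for every $c$ and all large $n$, there is a variable $a^*$ such that:

- $H(a^*|z)\ge h-n^{-c}$;
- no circuit of size $n^c$ distinguishes $(z,a^*)$ from $(z,a)$ with advantage above $n^{-c}$.

A *sampler* $S$ is a probabilistic circuit, and $S(a|z)$ is the probability that it outputs $a$ on input $z$.

**Fact C** (Vadhan and Zheng [6]). Let $a$ have $O(\ln n)$ bits. Then $a$ has pseudoentropy at least $h$ given $z$ if, and only if, every polynomial-size family of samplers satisfies $\langle-\ln S(a|z)\rangle\gtrsim h$.

An attacker can sample the bath from fair coins with an error exponentially small in any chosen polynomial. We absorb such errors into the negligible terms.

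## III. Thermodynamics of feasible operations

We first construct a process whose heat is set by how well the discarded bits can be predicted. We then show that any process generating little heat can be used to make predictions, or to tell distributions apart.

### A. One bit

We use a sequence of swaps with thermal bits, as in [7, 8]. Fix a step $\eta\le1/2$ that is a power of two, and a positive integer $\Lambda=J\eta$. For $|j|\le J$, let $g_j$ be the canonical distribution of a bit with gap $j\eta$:

$$g_j(1)=\frac1{1+e^{j\eta}}.$$

A *staircase from $i$ to $j$* swaps a memory bit in turn with fresh bath bits whose indices run consecutively from $i$ to $j$.

**Lemma 1.** A staircase from $i$ to $j$ leaves the bit with distribution $g_j$, independently of its past. If its initial value is $w$, the mean heat is at most

$$-\ln g_i(w)-H(g_j)+\eta.$$

*Proof.* The final value is the initial value of the last bath bit, which gives the first claim.

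Swapping a bit of distribution $p$ with bath bit $l$ generates mean heat $H(p)+D(p\|g_l)-H(g_l)$, where $D$ is the relative entropy. Summing over the staircase gives $-\ln g_i(w)-H(g_j)$, plus the relative entropies between consecutive steps. For neighbouring indices,

$$D(g_l\|g_{l'})+D(g_{l'}\|g_l)=\eta\,|g_l(1)-g_{l'}(1)|.$$

Since $g_l(1)$ is monotone in $l$, these terms sum to at most $\eta$. ∎

A staircase ending at $J$ resets the bit, with error at most $e^{-\Lambda}$. A staircase from $J$ to $0$ turns a zero into an exactly fair coin, with heat at most $-\ln2+\eta+e^{-\Lambda}$. These are finite versions of the Reset To Zero and Unset From Zero operations of [2].

### B. Erasure guided by predictions

**Lemma 2.** Let $w$ have $L$ bits. Suppose that for each $i$ a circuit of size $s_0$ computes, from $z$, $w_{<i}$ and a common string of fair coins, a distribution $\pi_i$ on $\{0,1\}$ whose two probabilities are at least $e^{-\Lambda}$.

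Then a classical machine of size polynomial in $s_0,L,\Lambda$ and $1/\eta$ takes $(z,w)$ to $(z,0)$. Its error is at most $Le^{-\Lambda}$ on every input, and

$$Q\le\sum_i\langle-\ln\pi_i(w_i)\rangle+2L\eta.\tag{2}$$

*Proof.* For the coins use bath bits of zero gap, which absorb no heat. For $i=L,\ldots,1$, do the following.

1. Compute reversibly an index $j$ with $|j\eta-\ln(\pi_i(0)/\pi_i(1))|\le\eta$.
2. Apply to $w_i$ the staircase from $j$ to $J$. To do so, supply one fresh bath bit for every index, and make the swap with bit $l$ conditional on $l\ge j$. The swap with bit $J$ is unconditional.
3. Undo the computation of $j$, as in [9]. Its inputs have not changed, so its workspace returns to zero.

The logarithm of either canonical probability has derivative at most one, in magnitude, with respect to the gap. Hence $-\ln g_j(w_i)\le-\ln\pi_i(w_i)+\eta$. Lemma 1 gives the result. ∎

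We will obtain predictions from estimates. Let $\hat p$ estimate a distribution $p$ on $A$ symbols, and put $\pi=(1-\eta)\hat p+\eta/A$. Compare this with $(1-\eta)p+\eta/A$. Both are at least $\eta/A$, and $-\ln(1-\eta)\le2\eta$, so

$$-\ln\pi(a)\le-\ln p(a)+2\eta+\frac A\eta|\hat p(a)-p(a)|.\tag{3}$$

In particular, let $\hat p$ be the frequencies in $A^2\eta^{-4}$ runs of a sampler $S$. Averaging over the coins used in those runs gives, for each $a$ and $z$,

$$\langle-\ln\pi(a)\rangle\le-\ln S(a|z)+3\eta.\tag{4}$$

### C. Generic transformation

Take a feasible transformation with $\beta=F(\alpha,r)$, where $r$ has $m$ bits. Put $w=(\alpha,r)$. By adding unused coins we may assume that the length $L$ of $w$ is a power of two. Set $\Lambda=2n$, and let $\eta$ be an inverse polynomial. The process has three steps.

1. Produce the coins $r$ in memory, using staircases from $J$ to $0$. For large $n$, the heat is at most $-m\ln2+2L\eta$.
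2. Compute $F(\alpha,r)$ reversibly, copy the result, and clear the workspace. This generates no heat.
3. Erase $w$ by Lemma 2, with $z=\beta$, and swap $\beta$ into the output position.

The output has exactly the distribution $P(\beta|\alpha)$. For large $n$, the error is at most $Le^{-2n}\le2^{-n}$ on every input. Poor predictions increase the heat but cannot corrupt the result.

With uniform predictions the heat is $\ln2$ per input bit, up to an inverse polynomial. Every feasible operation can therefore be performed at that cost.

Now suppose that one-way functions do not exist. Let $u$ be the coins used to sample $\alpha$, and apply Fact A to

$$f(u,r,i)=(i,\beta,w_{<i}),\qquad 1\le i\le L.$$

A sampled preimage determines a guess for $w_i$. Let $p'$ be the probability that this guess is $1$, given $(i,\beta,w_{<i})$, and let $p$ be the true conditional probability. Fact A allows us to make

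$$\langle|p'-p|\rangle\le\eta^2/2,$$

where the average includes a uniform choice of $i$.

If the inverter is classical, let $\hat p$ be the frequency of $1$ in $\eta^{-4}$ runs. Then $\langle|\hat p-p'|\rangle\le\eta^2/2$. Equation (3), with $A=2$, and the chain rule give

$$\sum_i\langle-\ln\pi_i(w_i)\rangle\le H(w|\beta)+4L\eta.$$

Since $\beta$ is a function of $w$,

$$H(w|\beta)=H(\alpha)+m\ln2-H(\beta).$$

Adding the heats of the three steps, we obtain

$$\Sigma\le8L\eta.\tag{5}$$

This can be made smaller than any given inverse polynomial. A quantum inverter needs more care, since its runs cannot simply be undone once their outcomes have been copied. The Appendix reaches the same conclusion in that case.

### D. Bounds on any process

Consider any machine, with evolution $U$. Write $x,y$ for the initial and final memory, and $b,b'$ for the initial and final bath. Define

$$K(y,b'|x,b)=|\langle y,b'|U|x,b\rangle|^2,\qquad q=\ln\frac{g(b)}{g(b')}.$$

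Then $Q=\langle q\rangle$. The *reversed machine* applies $U^\dagger$ with a fresh canonical bath. It has the same size, and takes $y$ to $x$ with probability

$$R(x|y)=\sum_{b,b'}g(b')K(y,b'|x,b).$$

**Lemma 3.** Every machine, on every input distribution, satisfies

$$Q\ge\langle-\ln R(x|y)\rangle-H(y|x)\ge H(x)-H(y).\tag{6}$$

For a feasible implementation, and any designated part $a$ of $\alpha$, there is a polynomial-size sampler with

$$\langle-\ln S(a|\beta)\rangle\le Q+H(\beta|\alpha)+\mathrm{negl}.\tag{7}$$

The sampler is classical or quantum, and uniform or non-uniform, as the machine is.

*Proof.* Let $M(y|x)$ be the transition probability of the machine. The definitions give the fluctuation relation [10]

$$\langle e^{-q}\,|\,x,y\rangle=R(x|y)/M(y|x).$$

Jensen's inequality gives the first part of (6). The second follows from $\langle-\ln R(x|y)\rangle\ge H(x|y)$.

Let $S$ run the reversed machine and return the part of $x$ corresponding to $a$. With probability $2^{-n}$, let it return a uniform string instead. Then

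$$S(a|y)\ge(1-2^{-n})R(x|y),\qquad 0\le-\ln S(a|y)\le n+s.$$

The pair $(x,y)$ is at negligible distance from $(\alpha0\ldots0,\beta0\ldots0)$. Replacing one by the other changes the mean of $-\ln S$ negligibly. It also changes $H(y|x)$ negligibly, by continuity of entropy on polynomially many bits. This proves (7). ∎

The next bound uses the fact that heat can be measured efficiently.

**Lemma 4.** Suppose a machine of size $s$ performs a deterministic operation $F$ on the input $\alpha$, with mean error $\delta$ and heat $Q$. There is a test, of size polynomial in $s$ and in the cost of computing $F$, such that every other input distribution $\alpha'$ satisfies

$$Q\ge H(\alpha')-H(F(\alpha'))-2s\delta-4s^2\Delta-2^{2-s}.\tag{8}$$

Here $\Delta$ is the advantage with which the test distinguishes $\alpha'$ from $\alpha$. The machine need not work correctly on $\alpha'$.

*Proof.* Run the machine, and let $v$ be the bitwise difference between the actual and required final memory. Put $q^*=q$ if $v=0$, and $q^*=q+2s$ otherwise. Since $|q|\le s^2$, the test can accept with probability $(q^*+s^2)/(4s^2)$.

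On $\alpha$, the mean of $q^*$ is $Q+2s\delta$.

On $\alpha'$, compare the distribution of $v$ with one that gives $0$ probability $1-2^{-s}$ and spreads the rest evenly. Entropy is at most cross-entropy, so

$$H(v)\le2s\Pr(v\ne0)+2^{1-s}.$$

Also $H(y)\le H(F(\alpha'))+H(v)$. By (6), the mean of $q^*$ on $\alpha'$ is therefore at least $H(\alpha')-H(F(\alpha'))-2^{1-s}$.

The two means differ by at most $4s^2\Delta$. A further $2^{1-s}$ allows for sampling the bath from fair coins. ∎

## IV. Landauer's principle in polynomial time

### A. When the limit can be reached

**Theorem 1.** Take machines and attackers to be both classical, or both quantum. The following statements are equivalent, with all bounds required for all large $n$.

(a) One-way functions do not exist.

(b) For every $c$, every feasible transformation has a feasible implementation with $\Sigma\le n^{-c}$ and with error at most $2^{-n}$ on every input.

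(c) Every deterministic feasible operation on uniformly distributed inputs has a feasible implementation with $\Sigma=O(\ln n)$.

(d) For some $0<\epsilon<1$, every samplable state of $n$ bits with entropy at most $n^\epsilon$ has a feasible erasure with $Q\le(n-1)\ln2$.

(e) Every samplable state has a feasible preparation from the zero state with $\Sigma=O(\ln n)$.

*Proof.* Section III C and the Appendix show that (a) implies (b). Statements (c), (d) and (e) follow directly from (b). We show that each of them implies (a).

*From (c).* Take any polynomial-time $f$, with $\alpha$ uniform and $\beta=f(\alpha)$. Here $H(\beta|\alpha)=0$ and $Q=\Sigma+H(\alpha|\beta)$. By (7) and Jensen's inequality, the sampler returns a preimage with probability

$$\left\langle\frac{S(\alpha|\beta)}{P(\alpha|\beta)}\right\rangle\ge e^{-\Sigma-\mathrm{negl}}.$$

This is at least an inverse polynomial, so $f$ is not one-way.

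*From (d).* Suppose one-way functions exist. Let $\alpha$ be the output of the generator in Fact B, whose entropy is at most $n^\epsilon$. Let $\alpha'$ be uniform. If $Q\le(n-1)\ln2$, then (8) gives

$$4s^2\Delta\ge\ln2-\mathrm{negl}$$

for all large $n$. This contradicts Fact B.

*From (e).* Again suppose one-way functions exist. Let $P$ be the output distribution of the generator with $\epsilon=1/2$, and take a machine that prepares $P$ with $\Sigma=O(\ln n)$.

Given a string $v$ of $n$ bits, run the reversed machine on $v0\ldots0$. Record its initial bath state $b'$ and its final bath state $b$. Accept if the memory ends at zero and $q\ge-\tfrac n2\ln2$. In terms of averages over the forward preparation, the probability of accepting $v$ is

$$\left\langle e^{-q}\,\mathbf 1\!\left[y=v0\ldots0,\ q\ge-\tfrac n2\ln2\right]\right\rangle.\tag{9}$$

The sum of (9) over $v$ is at most $2^{n/2}$. A uniform string is therefore accepted with probability at most $2^{-n/2}$.

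Let $E$ be the event, in the forward preparation, that $y=v0\ldots0$ for some $v$ with $P(v)>0$ and that $q\ge-\tfrac n2\ln2$. For each $v$,

$$\Pr\!\left(y=v0\ldots0,\ q<-\tfrac n2\ln2\right)\le2^{-n/2}R(0|v0\ldots0)\le2^{-n/2}.$$

At most $2^{\sqrt n}$ strings have $P(v)>0$, so $E$ fails with negligible probability. On $E$, both $q$ and $\ln P(v)$ are polynomially bounded. Hence

$$\langle q-\ln P(v)\,|\,E\rangle=\Sigma+\mathrm{negl}.$$

By (9) and Jensen's inequality, a string drawn from $P$ is accepted with probability

$$\langle P(v)e^{-q}\mathbf 1_E\rangle\ge\Pr(E)\,e^{-\Sigma-\mathrm{negl}}.$$

This is at least an inverse polynomial, again contradicting Fact B. ∎

The equivalence of (b) and (d) rules out an intermediate situation. If feasible machines can always save a single bit of heat when erasing almost entirely redundant data, they can perform every feasible transformation with vanishing excess heat.

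### B. The least heat

We next characterise the least heat of an individual transformation. For the rest of this section, machines and circuits are classical and non-uniform. No cryptographic assumption is made.

A *history* is a string $w$ computed, together with an output $\beta'$, by a polynomial-size circuit acting on $\alpha$ and $m$ fair coins $r$. It must contain $\alpha$ and $r$ among its bits, and $(\alpha,\beta')$ must be at negligible distance from $(\alpha,\beta)$. Thus a history is a record kept by some algorithm for the transformation.

Following [11], a history of $L$ bits has *next-bit pseudoentropy at least $h$* if, for uniform $i$, the bit $w_i$ has pseudoentropy at least $h/L$ given $(i,\beta',w_{<i})$.

**Theorem 2.** For any transformation and any sequence $h=h(n)$, the following are equivalent.

(a) Every non-uniform feasible classical implementation has $Q\gtrsim h$.

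(b) Every history, using $m$ coins, has next-bit pseudoentropy at least $h+m\ln2$.

*Proof.* By Fact C, statement (b) says that every history and every polynomial-size family of samplers satisfy

$$\sum_i\langle-\ln S(w_i|i,\beta',w_{<i})\rangle-m\ln2\gtrsim h.\tag{10}$$

Given a history and samplers, use the process of Section III C. In Step 2, compute $\beta'$ and all of $w$, then clear the original $\alpha$ and $r$ using their copies in $w$. In Step 3, use the predictions (4). The heat exceeds the left side of (10) by at most $7L\eta$. Since $\eta$ can be any inverse polynomial, (a) implies (b).

Conversely, take an implementation. Sample each initial bath bit by comparing $3s$ fair coins with a threshold, and run the machine. Write its final memory as $(\beta',y_{\rm aux})$, and take the history

$$w=(y_{\rm aux},b',\alpha,b,r).$$

Predict its parts, in this order, as follows.

1. Predict each bit of $y_{\rm aux}$ to be zero with probability $1-2^{-n}$. The cost is negligible, because the mean error is negligible.
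2. Predict $b'$ by the canonical distribution. The cost is $\langle-\ln g(b')\rangle$.
3. Compute $\alpha$ and $b$ by running the gates backwards. The cost is zero.
4. Predict $r$ to be uniform among the strings that produce $b$. These form a product of intervals, so the bitwise probabilities are easy to compute. The cost is $m\ln2+\langle\ln g(b)\rangle$, up to a negligible term.

Samplers realise these predictions with negligible relative error. The left side of (10) is then $Q+\mathrm{negl}$, so (b) implies (a). ∎

The least heat is thus the least next-bit pseudoentropy of a history, less the entropy of its coins. If Shannon entropy is used instead, every history gives $H(\alpha)-H(\beta)$ up to a negligible term, and we recover the principle of [2].

### C. Partial operations

When the operation changes only a few bits, the minimisation over histories can be removed.

Let $P(\beta|\alpha)$ act on a small register that is correlated with a large register $\gamma$. Maroney considered a device that has no access to $\gamma$. We allow the machine to process $\gamma$ in any way, provided it returns $\gamma$ unchanged.

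**Theorem 3.** Let $\alpha$ and $\beta$ have $O(\ln n)$ bits, let $\gamma$ have polynomially many, and let $(\alpha,\gamma)$ have any distribution. The following are equivalent.

(a) Every non-uniform feasible classical implementation of $(\alpha,\gamma)\to(\beta,\gamma)$ has $Q\gtrsim h-H(\beta|\alpha)$.

(b) The variable $\alpha$ has pseudoentropy at least $h$ given $(\beta,\gamma)$.

*Proof.* Equation (7), with $\alpha$ as the designated part of the input, and Fact C show that (b) implies (a).

For the converse, take any polynomial-size sampler $S(\alpha|\beta,\gamma)$, and set $\Lambda=2n$. The table $P(\beta|\alpha)$ has polynomially many entries and can be built into the machine to exponential accuracy.

First generate $\beta$ one bit at a time. Suppose the next bit should be $1$ with probability $p$. Use zero-gap bath bits to choose between two neighbouring indices $j$, so that the mean of $g_j(1)$ is $p$ to exponential accuracy. If $p$ is outside the available range, use the nearer endpoint, with error at most $e^{-\Lambda}$. Apply the staircase from $J$ to $j$ to a zero bit, and undo the computation of $j$.

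The entropy of a bit has derivative at most one, in magnitude, with respect to its gap. By Lemma 1 and the chain rule, the heat of this stage is at most $-H(\beta|\alpha)+O(\eta\ln n)+\mathrm{negl}$.

Now form the distribution $\pi$ in (4), and erase $\alpha$ by Lemma 2 using the bitwise conditional probabilities of $\pi$. The total heat satisfies

$$Q\le\langle-\ln S(\alpha|\beta,\gamma)\rangle-H(\beta|\alpha)+O(\eta\ln n)+\mathrm{negl}.$$

Since $\eta$ can be any inverse polynomial, (a) implies $\langle-\ln S\rangle\gtrsim h$. Fact C gives (b). ∎

Writing $\tilde H$ for pseudoentropy, we may summarise the theorem as

$$Q_{\min}=\tilde H(\alpha|\beta,\gamma)-H(\beta|\alpha).\tag{11}$$

Replacing the first term by $H(\alpha|\beta,\gamma)$ gives the Landauer limit of the joint system. Replacing it by $H(\alpha|\beta)$ gives Maroney's cost for a device without access to $\gamma$. Equation (11) locates a feasible machine between these two cases.

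## V. Data on a lattice

We now ask how quickly the limit can be approached when the data have only short-range correlations.

A *local source* is defined on a cube of $N$ lattice sites in $d$ dimensions. Each site has $a$ hidden fair bits and $a$ visible bits, where $a$ is a constant. The visible bits at a site are a function of the hidden bits there and at neighbouring sites, diagonal neighbours included. The function may vary from site to site.

The task is to erase the visible bits, without access to the hidden ones. For each source, take the least excess heat per site among classical machines of size $t$ and mean error at most $t^{-2}$. Let $\sigma(N,t)$ be the largest such value over all local sources.

For the lower bound we need a stronger assumption than the existence of one-way functions.

> **Assumption 1: Local generators.** There are constants $D$ and $\lambda>0$ such that, for every large $k$, some map $G:\{0,1\}^k\to\{0,1\}^{2k}$ has the following properties. Each output depends on at most $D$ inputs, and each input affects at most $D$ outputs. No probabilistic circuit of size $2^{\lambda k}$ distinguishes its output from uniform with advantage above $2^{-\lambda k}$.

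Candidates come from Goldreich's construction on expander graphs [12]. See [13] for exponentially secure local generators.

**Theorem 4.** Fix $d\ge2$.

(a) For every $a$ there is a constant $C$ such that, for large $N$ and all $t\ge N^C$,

$$\sigma(N,t)\le C(\ln t)^{-1/(d-1)}.$$

(b) Under Assumption 1, for every sufficiently large $a$ there is a constant $c>0$ such that, for large $N$ and $N^C\le t\le\exp(cN^{(d-1)/d})$,

$$\sigma(N,t)\ge c(\ln t)^{-1/(d-1)}.$$

### A. Erasure in blocks

To prove (a), cut the lattice into blocks of side $\ell$, with smaller blocks at the edges. Let $\partial$ be the hidden bits read by more than one block, and $\partial_B$ those among them read by block $B$. Given $\partial$, the visible blocks $\alpha_B$ are independent. Therefore

$$\sum_BH(\alpha_B)\le H(\alpha|\partial)+\sum_BH(\partial_B)\le H(\alpha)+O(N/\ell).$$

Predict each visible bit from the earlier bits of its own block. The required probability is a ratio of two counts of hidden configurations. Each count can be found by sweeping across the block while keeping track of two adjacent slices of hidden bits. This takes $2^{O(\ell^{d-1})}$ operations.

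Use (3) and Lemma 2, with $\eta$ of order $1/\ell$ and $\Lambda=\lceil4\ln t\rceil$. The error is at most $t^{-2}$, and the excess heat is $O(N/\ell)$. The size is polynomial in $N$, $2^{\ell^{d-1}}$ and $\ln t$. It is at most $t$ if $C$ is large and $\ell^{d-1}$ is a sufficiently small constant multiple of $\ln t$. This proves (a).

In one dimension the sweep takes polynomial time for the whole chain. The total excess heat can then be made any inverse polynomial in $N$ with a machine of polynomial size.

### B. A source for which blocks are optimal

To prove (b), we spread a generator over the lattice. The idea of making generators spatially local by randomised encoding is due to Applebaum, Ishai and Kushilevitz [14]. We use the matrix products of Ben-Or and Cleve [15] and the masking of Kilian [16].

**1. Boxes.** Let $\ell$ be the least integer with $k=\ell^{d-1}\ge C'\ln t$, for a large constant $C'$. Pack the lattice with boxes whose base is a grid of $\ell^{d-1}$ sites and whose height is $2d\ell$. The upper limit on $t$ ensures that $M=\Omega(N/\ell^d)$ boxes fit, with $M\ge1$. In each box, store an independent seed for $G$, with one hidden bit at each site of the base. Call the generator's output $y$.

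**2. Products.** Let $\Gamma$ be the group of $(D+1)\times(D+1)$ upper triangular matrices over $\mathbb F_2$ with unit diagonal. Its order is a power of two. Let $E_{ij}(u)$ be the identity matrix with an additional entry $u$ at position $(i,j)$. For $j\ge2$, the commutator identity

$$[E_{1j}(u),E_{j,j+1}(v)]=E_{1,j+1}(uv)$$

allows bits to be multiplied. Multiplying matrices of the form $E_{1,D+1}(\cdot)$ adds their arguments.

Each output $y_i$ is a sum of monomials of degree at most $D$, which we pad to degree $D$ with factors equal to $1$. Hence $E_{1,D+1}(y_i)$ is a product of at most $B$ matrices, each depending on one seed bit used by $y_i$. The number $B$ depends only on $D$.

**3. Walks.** For each $i$ we need a walk that visits, in order, the seed sites used by these factors. Regard each consecutive pair of visits as a routing request. Each site starts at most $DB$ requests and ends at most $DB$. By bipartite edge colouring, the requests split into $DB$ partial permutations of the base.

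Any permutation of the base can be carried out in $(2d-3)\ell$ rounds of disjoint swaps between neighbours [17]. Draw successive rounds in successive layers of the box. A request follows its trajectory upwards, then descends the column above its destination. Each permutation uses each site at most twice. Joining the requests gives the required walks, with a bounded total number of visits to every site.

**4. Visible data.** Consider walk $i$, with $T$ positions. Assign to position $j$ an element $\phi_j\in\Gamma$: the appropriate factor at a designated visit to a seed site, and the identity elsewhere. Store an independent uniform $\mu_j\in\Gamma$ among the hidden bits at position $j$, for $1\le j<T$. Put $\mu_0=\mu_T=I$. At position $j$, make visible

$$\mu_{j-1}^{-1}\phi_j\mu_j.$$

Set unused visible bits to zero. This is a local source once $a$ exceeds a constant.

The first $T-1$ visible elements are in bijection with the masks, and the product of all $T$ is $E_{1,D+1}(y_i)$. The visible sequence is therefore uniform among all sequences with that product.

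**5. Heat.** The visible data $\alpha$ determine the outputs $y$ of all the boxes, and can be sampled from those outputs by a circuit of size polynomial in $N$. Their entropy is that of the outputs plus a fixed contribution from the masks.

Let $\alpha'$ be obtained by replacing each $y$ with $2k$ uniform bits. Then

$$H(\alpha')\ge H(\alpha)+Mk\ln2.$$

Suppose the test of Lemma 4, with $s=t$, has advantage $\Delta$. Replacing the boxes one at a time gives a distinguisher for $G$, of size polynomial in $t$, with advantage at least $\Delta/M$. For $C'$ large enough, Assumption 1 yields $\Delta\le M2^{-\lambda k}\le t^{-3}$. Equation (8) now gives

$$\Sigma\ge Mk\ln2-1=\Omega(N/\ell).$$

This proves (b). ∎

If Assumption 1 holds against quantum circuits, the same proof applies to quantum machines.

## VI. Thermodynamic reversibility

### A. Logically reversible operations

Bennett observed that computing a one-to-one function reversibly, without keeping the input, also provides a way to compute its inverse [18]. This obstructs exact reversibility, but does not say how much heat must be generated. Under a standard assumption, almost the whole cost of erasure must be paid.

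A *lossy family* [19] consists of functions $f_\kappa$ on $n$ bits, computable in polynomial time from a key $\kappa$, and two samplable distributions of keys. Keys from the first give one-to-one functions. Keys from the second give functions with at most $2^\rho$ values. Every polynomial-time attacker distinguishes the two with negligible advantage. Against classical attackers, the decisional Diffie–Hellman assumption gives such families with $\rho\le n^\epsilon$, for any fixed $\epsilon>0$ [19].

**Theorem 5.** Take a lossy family that is secure against attackers of the same kind as the machines. Let $\kappa$ be a key from the first distribution, and let $x$ be uniform. The transformation

$$(\kappa,x)\to(\kappa,f_\kappa(x))$$

is deterministic and logically reversible, so its Landauer limit is zero. Every feasible implementation nevertheless has

$$Q\gtrsim(n-\rho)\ln2.$$

*Proof.* Let $\alpha'=(\kappa',x)$, with $\kappa'$ from the second distribution. On $\alpha'$ the operation reduces the entropy by at least $(n-\rho)\ln2$. Apply Lemma 4, in which both $\delta$ and $\Delta$ are negligible. ∎

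Computing $f_\kappa(x)$ and then erasing $x$ costs $n\ln2$, up to an inverse polynomial. When $\rho=o(n)$, the logical reversibility of this operation saves only a vanishing fraction of that heat.

### B. Cycles

In [2], a process is called thermodynamically reversible if it belongs to a cycle that starts and ends in a standard state and generates no net heat. Each operation in the cycle begins with an uncorrelated bath.

If one-way functions do not exist, every feasible transformation belongs to a feasible cycle with net heat below any given inverse polynomial. Prepare $\alpha$, transform it, and erase $\beta$, using Theorem 1(b) each time.

If they exist, take a state for which Theorem 1(d) fails. By (6), its preparation has $Q\gtrsim-n^\epsilon$. Any feasible preparation followed by a feasible erasure therefore generates at least

$$(n-1)\ln2-n^\epsilon-\mathrm{negl}$$

for infinitely many $n$. Differences of a function of state sum to zero around a cycle. In this case, then, no entropy assigned to statistical states has differences equal to the least heats of feasible machines.

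### C. Unknown distributions

An implementation optimised for one input distribution is generally not optimal for another [2, 20]. If one-way functions do not exist, the penalty can be bounded independently of $n$. The proof uses a universal mixture, as in [21].

**Corollary.** Suppose one-way functions do not exist. Fix a feasible operation and a polynomial time bound. There is a single feasible implementation such that, whenever the input is sampled within that time by a fixed self-delimiting program of $K$ bits,

$$\Sigma\le K\ln2+2$$

for all large $n$.

*Proof.* Read a program from fair coins, giving up after $n$ bits, and run it for the allotted time. Use a default input if it fails. Apply Theorem 1(b), with $c=1$, to the resulting distribution $P$.

For large $n$ we have $P=\omega P_1+(1-\omega)P_2$, where $P_1$ is the distribution of interest and $\omega=2^{-K}$. Heat is linear in the input distribution. Mixing raises the input entropy by at most the binary entropy $h_2(\omega)$, and does not lower the output entropy. Hence

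$$\omega\Sigma(P_1)+(1-\omega)\Sigma(P_2)\le1/n+h_2(\omega).$$

The machine is accurate on every input, so (6) gives $\Sigma(P_2)\gtrsim0$. The result follows from $h_2(\omega)/\omega\le\ln(1/\omega)+1$. ∎

## VII. Conclusions

The connection between erasure and compression goes back to Bennett and to Zurek [22], and was developed for general computations by Baumeler and Wolf [23]. Levin observed that pseudorandom strings cannot be compressed efficiently (see [24]). Converse results, which link incompressibility to pseudoentropy and give nearly optimal compression in the absence of one-way functions, appear in [25, 26]. Related obstacles to invertible sampling are studied in [27]. These are the closest precedents in computer science for Theorems 1 and 2.

In thermodynamics, Munson and co-workers related erasure by circuits of bounded complexity to a complexity entropy [28]. Zhao, Zhang and Preskill showed that pseudorandom quantum states are costly to erase efficiently [29]. The mechanism behind the failure of Theorem 1(d) is therefore known. The cost of partial operations has been studied further as modularity dissipation [30]. Condon and co-workers have shown that determining the optimal heat function of a gate within a given circuit is PP-hard [31], which leaves open what a different circuit for the same transformation might achieve.

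Our results give an equivalence for all feasible transformations, deterministic or not. They concern a single run, with vanishing excess heat, exponentially small error on every input, and a finite bath counted in the size of the machine. They also characterise the least heat of non-uniform classical machines and, under Assumption 1, determine the worst-case rate of approach to the limit on a lattice.

We have treated classical information, degenerate logical states and baths of independent two-level systems. The bounds are asymptotic, and the polynomials in the constructions may be large. Theorem 2 involves a minimisation over histories and does not provide a way to compute the least heat.

Whether one-way functions exist is an open problem, so we have not decided which alternative holds. Within this model, the Landauer limit is reachable in polynomial time for every feasible transformation exactly when they do not exist.

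## Appendix: Quantum machines

We complete Section III C when the inverter is quantum. Write $z=(i,\beta,w_{<i})$, and let $p'(z)$ be the probability that its guess for $w_i$ is $1$. We need an estimate of $p'(z)$ that can be computed, used and then cleared. We obtain one by randomly shifted rounding, as in [32].

Put $\zeta=\eta^2/2$. Let $\theta<\zeta$ be a power of two, to be chosen last. Read from zero-gap bath bits an offset $u$, uniform on the multiples of $\theta$ in $[0,\zeta)$. Define $\hat p(z,u)$ by rounding $p'(z)$ down to the grid $u+\zeta\mathbb Z$, replacing a negative result by zero. Then $|\hat p-p'|\le\zeta$.

Consider first an ideal machine, equipped with a gate that adds $\hat p(z,u)$ bitwise into a register. It uses this gate $2L$ times and satisfies (5). Its bath energy ranges over an interval of polynomial width $W$, independent of $\theta$.

Amplitude estimation [33] estimates $p'(z)$ to within $\theta$, with failure probability at most $\theta$. It uses a number of gates polynomial in $n$ and $1/\theta$, but a number of qubits polynomial only in $n$ and $\ln(1/\theta)$. To approximate the ideal gate, copy $z$ and $u$ into a workspace, run the estimation coherently, round the result, add it into the register, and reverse the computation.

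If $p'(z)$ is more than $\theta$ from the grid, the rounded result equals $\hat p(z,u)$ with probability at least $1-\theta$. On such a basis input with a clear workspace, the real and ideal gates differ by at most $2\sqrt\theta$ in norm. For each $z$, the offset fails this condition with probability at most $3\theta/\zeta$.

Given the initial memory and bath, the ideal machine passes only through basis states. Its $L$ values of $z$ do not depend on $u$. Replacing its gates one at a time shows that the final states of the real and ideal machines are within trace distance

$$\theta'=4L\sqrt\theta+3L\theta/\zeta.$$

Their heats differ by at most $W\theta'$. In the real machine, each auxiliary memory qubit has value $1$ with probability at most $\theta'$. The number $s_1$ of these qubits is polynomial in $n$ and $\ln(1/\theta)$.

Finally, reset every auxiliary qubit by a fixed staircase, with step at most $\theta'$ and with a starting gap corresponding to probability $\theta'$ of the value $1$. The heat of a staircase depends only on the initial populations, so Lemma 1 applies even if the qubit is entangled. The total heat added to (5) is at most

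$$W\theta'+O\!\left(s_1\theta'\ln(1/\theta')\right).$$

This is below any prescribed inverse polynomial when $\theta$ is a sufficiently small inverse polynomial.

During the erasures, $\beta$ acts only as a control. Every other memory qubit ends with an unconditional swap against a fresh bath bit of gap $2n$. For large $n$, the error on every input is therefore at most $(L+s_1)e^{-2n}\le2^{-n}$, as Theorem 1(b) requires.
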